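\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\title{Normal perturbation and Rosenblatt mixing:\\ a doubly exponential threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the addition of independent normal noise turns a strongly mixing
stationary sequence of finite variance into one whose past and future are
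asymptotically independent in relative entropy. The transition occurs at mixing
rates of the form $\alpha(n)=\exp(-e^{\kappa n})$. At signal-to-noise ratio $s$,
the perturbed sequence is information regular whenever $\kappa>s/2$. Conversely,
for every $s$ we construct an unbounded sequence with four moments and
$\kappa\geq c\log(1+s)$, where $c>0$ is absolute, whose perturbation is not even
absolutely regular. A non-degenerate function of each of its terms can be
recovered without error from the noisy observations outside any finite window.
The critical value of $\kappa$ is therefore positive and finite for all $s$, and
of order $s$ for $s\leq1$.
\end{abstract}

\section{Introduction and notation}

Entropy methods for dependent variables need to compare a joint density with the
product of its marginals, while Rosenblatt's mixing condition only compares the
probabilities of rectangles. Takano \cite{takano} therefore places his
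hypotheses directly on the density. Johnson \cite{johnson} observed that a normal
perturbation bridges the two notions. If two real variables have a small mixing
coefficient, then after perturbation their joint density is uniformly close to a
product. From this he obtained a Fisher information inequality and, under a
domination condition, a dependent form of Barron's entropic Central Limit
Theorem \cite{barron}.

That argument sees each of Bernstein's `rooms' only through its sum. We ask
whether the principle holds for the sequence itself: does a normal perturbation
make the whole future nearly independent of the past, in the sense of relative
entropy? If so, rooms of any length can be replaced by independent ones,
whatever statistic is then applied to them. We show that this holds under a
doubly exponential mixing rate with a large enough exponent, and that a doubly
exponential rate is necessary.

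Throughout, $X=(X_i)_{i\in\ZZ}$ is a strictly stationary real sequence with mean
zero and variance $\sigma^2\in(0,\infty)$. Its perturbation is
$Y_i=X_i+\sqrt\tau Z_i$, where $\tau>0$ and the $Z_i$ are standard normal,
independent of $X$ and of each other. We call $s=\sigma^2/\tau$ the
signal-to-noise ratio. We write $\phi$ for the standard normal density in any
dimension, and $\|\cdot\|$ for the total variation norm of a signed measure.

\begin{definition}
The strong mixing coefficient $\alpha(n)$ of $X$ is the supremum of
$|\pr(F\cap H)-\pr(F)\pr(H)|$ over $F\in\sigma(X_i:i\leq0)$ and
$H\in\sigma(X_i:i\geq n)$. The mixing exponent of $X$ is
$$\kappa(X)=\liminf_{n\to\infty}\frac1n\log\log\frac1{\alpha(n)}\in[0,\infty].$$
\end{definition}

\begin{definition}
Let $P_n$ be the joint law of $(Y_i)_{i\leq0}$ and $(Y_i)_{i\geq n}$, and let $Q_n$
be the product of their laws. Put $\beta(n)=\frac12\|P_n-Q_n\|$, and let
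$I(n)=D(P_n\|Q_n)$ be the mutual information. The sequence $Y$ is absolutely
regular if $\beta(n)\to0$, and information regular if $I(n)\to0$.
\end{definition}

Information regularity implies absolute regularity, which implies strong mixing.
Neither implication can be reversed; see Bradley \cite{survey}. We prove two
theorems.

\begin{theorem}\label{thm:reg}
If $\kappa(X)>s/2$, then $Y$ is information regular. Moreover, there is an
$\epsilon>0$ such that $\beta(n)\leq\exp(-e^{\epsilon n})$ for all large $n$.
\end{theorem}

\begin{theorem}\label{thm:code}
There is an absolute constant $c>0$ with the following property. For all
$\sigma^2,\tau>0$ there is a stationary sequence $X$, with mean zero, variance
$\sigma^2$ and finite fourth moment, such that:
\begin{enumerate}
\item $\kappa(X)\geq c\log(1+s)$;
\item some non-degenerate random variable $h(X_0)$ is, for every $n$, almost
surely equal to a function of $(Y_i)_{|i|>n}$;
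\item $\beta(n)=1$ and $I(n)=\infty$ for every $n\geq1$.
\end{enumerate}
\end{theorem}

Let $\kappa_*(s)$ be the supremum of $\kappa(X)$ over all $X$ whose perturbation at
ratio $s$ is not absolutely regular. The two theorems give
$$c\log(1+s)\leq\kappa_*(s)\leq s/2 .$$
In particular $\kappa_*(s)$ is of order $s$ for $s\leq1$. They also identify the
rates at which noise can be relied on.

\begin{corollary}
Suppose that $0<a(n)\leq1/4$ and $n^{-1}\log\log(1/a(n))\to\kappa\in[0,\infty]$.
Consider all $X$ with $\alpha(n)\leq a(n)$ for large $n$.
\begin{enumerate}
\item All their perturbations, at every ratio $s$, are absolutely regular if and
only if $\kappa=\infty$.
\item There is a ratio $s>0$ at which all their perturbations are absolutely
regular if and only if $\kappa>0$.
\end{enumerate}
The same statements hold for information regularity.
\end{corollary}
\begin{proof}
Use Theorem \ref{thm:reg} when $s<2\kappa$, and Theorem \ref{thm:code} when
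$c\log(1+s)>\kappa$.
\end{proof}

Without noise there is no such threshold. Bradley \cite{bradley} constructed
real sequences, mixing at any prescribed rate short of finite dependence, which
are determined by their values outside any finite window and so are not
absolutely regular. Burton, Denker and Smorodinsky \cite{bds} gave a strongly
mixing example with finitely many states. Our theorems locate the rates at which
this kind of determinism can survive noise. At the other extreme, for Gaussian
$X$ a polynomial rate is already enough, by the spectral criterion in
\cite{ir}.

Error-free filtering of stationary sequences was studied by Furstenberg
\cite{furstenberg}, and stationary codes with zero error were constructed by
Kieffer \cite{kieffer}. The difficulty in Theorem \ref{thm:code} is to combine
error correction with so fast a mixing rate. We know of no earlier result which
gives either side of the threshold.

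We do not determine $\kappa_*(s)$ exactly, nor its order as $s\to\infty$. Our
examples are unbounded, and we leave open whether bounded ones exist.

\section{Mutual information and perturbation}

By scaling we take $\tau=1$ from now on, so that $\sigma^2=s$. We use Ibragimov's
inequality \cite{ibragimov}: if $f,h$ are bounded and measurable with respect to
two $\sigma$-fields with mixing coefficient $\alpha$, then
\begin{equation}\label{eq:cov}
|\cov(f,h)|\leq4\alpha\|f\|_\infty\|h\|_\infty .
\end{equation}

\begin{definition}
Write $S=(X_i)_{i\leq0}$ and $T=(Y_{n+1},\ldots,Y_{n+L})$. Put
$\Delta(n,L)=\|P_{S,T}-P_S\otimes P_T\|$ and $\Delta(n)=\sup_L\Delta(n,L)$.
\end{definition}

The quantity $\Delta(n,L)$ is non-decreasing in $L$, and $2\beta(n+1)\leq\Delta(n)$.
We begin with a multidimensional form of the density estimate in
\cite[Lemma 3.5]{johnson}.

\begin{lemma}\label{lem:finite}
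For every $M>0$,
$$\Delta(n,L)\leq4\alpha(n)M^L+2L(1+s)/M^2 .$$
\end{lemma}
\begin{proof}
The conditional density of $T$ given $S$ is
$p(y|S)=\ep[\phi(y-X_{n+1}^{n+L})|S]$. Apply (\ref{eq:cov}) with $f$ equal to the
sign of $p(y|S)-p(y)$. This gives
$\ep|p(y|S)-p(y)|\leq4\alpha(n)(2\pi)^{-L/2}$. Integrate over $[-M,M]^L$, and use
Chebyshev's inequality outside this cube.
\end{proof}

This bound is useless once $L$ is much larger than $\log(1/\alpha(n))$. To go
further, we use the rare blocks on which the noise hides the signal completely.
Such a block of length $g$ occurs within a distance of about $e^{sg/2}$, and it
acts as a new and wider corridor.

\begin{proposition}\label{prop:rec}
Suppose that $\kappa(X)>s/2$. There is an $\epsilon>0$ such that, with
$\lambda_n=e^{\epsilon n}$ and $g=\lceil(1+\epsilon)n\rceil$, for all large $n$ we have
$\Delta(n,n)\leq e^{-3\lambda_n}$ and
$$\Delta(n,L)\leq4e^{-\lambda_n/2}+e^{2\lambda_n}\Delta(g,L)\qquad\mbox{for every }L.$$
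\end{proposition}

This is proved in Section \ref{sec:rec}.

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Since $\lambda_g\geq\lambda_n^{1+\epsilon}$, there is an $n_0$ beyond which Proposition
\ref{prop:rec} applies and $5e^{2\lambda_n-\lambda_g/2}\leq e^{-\lambda_n/2}$. Fix $L$.
The inequality $\Delta(n,L)\leq5e^{-\lambda_n/2}$ holds for $n\geq\max(n_0,L)$. By
downward induction it holds for every $n\geq n_0$. Hence
$\Delta(n)\leq5e^{-\lambda_n/2}$, which gives the bound on $\beta(n)$ after reducing
$\epsilon$.

Now let $\iota=\log(p(T|S)/p(T))$. We have
\begin{equation}\label{eq:iota}
\ep\min(\iota_+,1)\leq2\,\ep(1-e^{-\iota})_+\leq\Delta(n).
\end{equation}
For $r\geq n$, split $T$ into the coordinates $T'$ of index at most $r$ and the
remaining coordinates $T''$. Then
$$\iota=\log\frac{p(T''|S)}{p(T'')}+\log p(T'|S,T'')-\log p(T'|T'').$$
As in (\ref{eq:iota}), the first term exceeds $1$ with probability at most
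$\Delta(r)$. The second term is at most $0$, because $\phi\leq1$. The vector $T'$
leaves the centred cube of side $e^r$ with probability at most $4r(1+s)e^{-2r}$.
That cube has volume at most $e^{r^2}$, so the third term exceeds $r^2+r$ with
probability at most $Ce^{-r}$, where $C=C(s)$. Thus
$\pr(\iota>r^2+r+1)\leq\Delta(r)+Ce^{-r}$, and
$$\ep\iota\leq(n^2+n+1)\Delta(n)+\sum_{r\geq n}(2r+2)\left(\Delta(r)+Ce^{-r}\right).$$
The right side does not depend on $L$ and tends to zero. Letting $L\to\infty$ and
using the data processing inequality, we see that it bounds $I(n+1)$.
\end{proof}

The converse rests on the next result, which is proved in Sections
\ref{sec:con}--\ref{sec:dec}.

\begin{proposition}\label{prop:ex}
There are absolute constants $c_0,C_0>0$ such that, for all integers $b,R\geq1$,
there is a stationary sequence $X$ with finite fourth moment,
$$\var X_0\leq C_05^b/R,\qquad\kappa(X)\geq c_0b/R,$$
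for which a non-degenerate variable $h(X_0)$ is almost surely a function of
$(X_i+Z_i)_{i\in\ZZ}$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:code}]
If $s\geq5C_0$, take $R=1$ and $b=\lfloor\log_5(s/C_0)\rfloor$. Otherwise take $b=1$
and $R=\lceil5C_0/s\rceil$. In both cases $\var X_0\leq s$ and
$c_0b/R\geq c\log(1+s)$. Centre $X$ and scale it up to have variance $s$. Recovery
remains possible, since the observer can undo the scaling and add independent
noise, whose value can then be fixed by Fubini's theorem.

So $h(X_0)=\Psi(Y)$ almost surely. Form $Y^*$ from $Y$ by replacing $Y_i$ with $Z_i$
for $|i|\leq n$. The law of $(X,Y^*)$ is absolutely continuous with respect to that
of $(X,Y)$, so $h(X_0)=\Psi(Y^*)$ almost surely. Fixing the values of
$(Z_i)_{|i|\leq n}$ gives the second assertion.

The double tail $\sigma$-field of $Y$ is therefore non-trivial, which is impossible
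for an absolutely regular sequence \cite[Section 2.5]{survey}. Finally, $Y$ is
strongly mixing. For a stationary strongly mixing sequence, either $\beta(n)\to0$
or $\beta(n)=1$ for all $n$ \cite[Section 4]{survey}. Hence $P_n$ and $Q_n$ are
mutually singular, and $I(n)=\infty$.
\end{proof}

\section{Proof of the recursive bound}\label{sec:rec}

We prove Proposition \ref{prop:rec} by a signed version of the Doeblin splitting
of a kernel. Choose $\kappa'<\kappa(X)$ and $\epsilon>0$ with
$(1+\epsilon)(s/2+\epsilon)+4\epsilon<\kappa'$. Write $\lambda=\lambda_n$ and put
$$\delta=e^{-(s/2+\epsilon)g},\qquad m=\lceil\lambda/\delta\rceil,\qquad d=2mg .$$
All the estimates below are for large $n$. We have
$n\leq d\leq e^{(\kappa'-2\epsilon)n}$ and $\alpha(n)\leq\exp(-e^{\kappa'n})$, and also
$(1+\delta)^m\leq e^{\lambda+1}$. Lemma \ref{lem:finite} with $M=e^{2\lambda}$ gives
\begin{equation}\label{eq:short}
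\Delta(n,d)\leq e^{-3\lambda}.
\end{equation}
This proves the first claim, and lets us assume that $L>d$.

For $1\leq j\leq m$, let $B_j$ be the block $(n+(2j-1)g,\,n+2jg]$. On each block,
write the noise kernel as
$$\phi(y-x)=\delta\phi(y)+k(x,y).$$
The signed kernel $k$ has mass $\nu(x)=\int|k(x,y)|\,dy\leq1+\delta$. Since
$\int k(x,y)\,dy=1-\delta$, we also have
$$\nu(x)\leq1-\delta+2\delta\,\pr\left(\langle x,Z\rangle-|x|^2/2<\log\delta\right),$$
where $Z$ is standard normal in $\mathbb R^g$. By the ergodic theorem
$|X_{B_j}|^2/g\to s$ in probability, while $\langle X_{B_j},Z\rangle/g\to0$ in $L^2$.
Hence $\ep\nu(X_{B_j})\leq1-\delta/2$. The blocks are separated by $g$ sites, so
repeated use of (\ref{eq:cov}) gives
\begin{equation}\label{eq:prod}
\ep\prod_{j\leq m}\nu(X_{B_j})\leq(1-\delta/2)^m+4m(1+\delta)^m\alpha(g)
\leq\tfrac32e^{-\lambda/2}.
\end{equation}

The noise kernel on $(n,n+L]$ equals $T_1+\cdots+T_m+T_\infty$. Here $T_j$ uses $k$ on
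$B_1,\ldots,B_{j-1}$ and $\delta\phi(y)$ on $B_j$, while $T_\infty$ uses $k$ on every
block. At all other sites they use the ordinary noise kernel. Let $\zeta$ be the
joint law of $S$ and $X_{n+1}^{n+L}$ minus the product of their laws. Then
$$\Delta(n,L)\leq\sum_{j\leq m}\|\zeta T_j\|+\|\zeta T_\infty\|,$$
and $\|\zeta T_\infty\|\leq3e^{-\lambda/2}$ by (\ref{eq:prod}).

Fix $j$. Let $X'$ be the part of $X_{n+1}^{n+L}$ before $B_j$, and let $Y''$ be the part
of $Y_{n+1}^{n+L}$ after $B_j$. Write $T_j'$ for the factor of $T_j$ which acts on $X'$.
As $T_j$ ignores the signal on $B_j$,
$$\|\zeta T_j\|=\delta\left\|(P_{S,X',Y''}-P_S\otimes P_{X',Y''})T_j'\right\| .$$
By stationarity, the measure in parentheses differs by at most $2\Delta(g,L)$ in norm
from $(P_{S,X'}-P_S\otimes P_{X'})\otimes P_{Y''}$.

Expanding each factor $k$ expresses $T_j'$ as a signed combination of probability
kernels, with absolute coefficients summing to $(1+\delta)^{j-1}$. Each of these
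kernels adds normal noise and then overwrites some blocks by fresh noise.
Therefore
$$\|\zeta T_j\|\leq\delta(1+\delta)^{j-1}\left(\Delta(n,d)+2\Delta(g,L)\right).$$
Since $\sum_j\delta(1+\delta)^{j-1}\leq e^{\lambda+1}$, the proposition follows from
(\ref{eq:short}).\qed

\section{Construction of a stationary code}\label{sec:con}

We build the sequence of Proposition \ref{prop:ex} from independent data and
parity checks on random intervals. Checks of length $2^k$ occur at rate about
$2^{-k}$. This is the scaling of the $1/r^2$ Ising chain \cite{fs}, and it is enough
to correct the errors.

A sum of checks could also create dependence across a corridor, and each check has
two parts to prevent this. If every check in the sum ends near the corridor, the
linear parts make the dependence vanish exactly. If some check extends far on both
sides, the quadratic parts make the dependence exponentially small in that extent.
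We need these statements for every arrangement of the checks, since bad
arrangements would not be doubly exponentially rare. We therefore switch some checks
off, by a rule which looks only inside their own intervals.

Fix $b,R\geq1$, and put
$$\mu=256,\qquad K=24\mu,\qquad J=208K.$$
Let $k_0$ be the least integer with $\ell_0=2^{k_0}\geq(400\mu)^2(b+2)$. From here on,
$C$ denotes an absolute constant. We do not centre $X$ in this construction.

\begin{lemma}\label{lem:net}
There is a stationary, finitely dependent random set $\cA\subset\ZZ$ whose
consecutive points are at distance $R$ or $R+1$.
\end{lemma}
\begin{proof}
This is a consequence of the theorem of Holroyd and Liggett \cite{hl} that $\ZZ$ has a
stationary $1$-dependent proper $4$-colouring. The local maxima of that colouring
form a finitely dependent set with gaps between $2$ and $6$. Colour the points of this
set by an independent copy, keep the local maxima, and repeat. Each step preserves
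stationarity, bounded gaps and finite dependence. After finitely many steps all gaps
are at least $R^2$. Divide each gap into pieces of length $R$ or $R+1$ by a fixed rule.
\end{proof}

We call the elements of $\ZZ$ \emph{sites} and the points of $\cA$ \emph{slots}. We number
the slots consecutively, and measure intervals and distances in slots unless
otherwise stated. Given $\cA$, each slot $t$ independently receives the following
independent variables:
\begin{itemize}
\item uniform \emph{data} $U_t\in\{0,\ldots,2^b-1\}$ and $W_t\in\{0,1\}$;
\item a uniform \emph{spare bit};
\item at most one \emph{marker}, which has \emph{level} $k\geq k_0$ with probability
$p_k=\mu2^{-k}$. A marker of level $k$ also has a uniform \emph{colour} in
$\{1,\ldots,K\}$ and an independent uniform \emph{seed} in $\FF_q^2$, where $q=2^{6Kk}$.
\end{itemize}
A marker $c$ of level $k$ at slot $t$ has endpoints $c^-=t-2^k$ and $c^+=t$. Its
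\emph{span} is $[c^-,c^+]$, and we write $I_c=[c^-,c^+-1]$. Its \emph{depth} at a point $u$
of its span is $\min(u-c^-,c^+-u)$.

\subsection*{Symbols and checks}

To keep the moments finite, we spread the description of a marker over $J$ slots.
Number the possible triples of level, colour and seed in order of level, keeping $0$
for `no marker'. At level $k$ the number is less than $2^{13Kk}$. Deal its binary
digits cyclically into $J$ integers $d_t^0,\ldots,d_t^{J-1}$. Then
$1+d_t^j\leq2^{k/16+1}$, so that $\ep(1+d_t^j)^8\leq C$.

Enumerate the $J$-tuples of non-negative integers in order of the product
$\prod_j(1+d^j)$. Since $\sum_mm^{-2}<2$, at most $2^Jx^2$ tuples have product at most $x$.
Let $\Gamma_t$ be the number given to $(d_t^0,d_{t-1}^1,\ldots,d_{t-J+1}^{J-1})$. These
entries are independent, so $\ep\Gamma_t^4\leq C$. The marker at $t$ can be read from
$\Gamma_t,\ldots,\Gamma_{t+J-1}$.

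Let $R+\gamma_t$ be the distance in sites from slot $t-1$ to slot $t$, and put
$$\xi_t=\gamma_t+2W_t+4U_t+2^{b+2}\Gamma_t .$$
For an integer $x$, write $[x]_j=\lfloor x/2^j\rfloor\bmod2$. Thus $W_t=[\xi_t]_1$.

We generate coefficients by the small-bias construction of \cite{aghp}. Let $c$ have
level $k$ and seed $(y,z)$. For $u\in I_c$ and $0\leq j<2^k$, put
$$\theta_c(u,j)=\mathrm{Tr}\left(y^{2^k(u-c^-)+j}z\right)\in\FF_2 .$$
A non-empty sum of these bits is uniform in $z$, unless $y$ is a root of a certain
non-zero polynomial of degree less than $4^k$. Its bias is therefore at most
\begin{equation}\label{eq:bias}
4^k/q\leq2^{-5K(k+2)} .
\end{equation}
By Fourier inversion, any $r$ of the bits take prescribed values with probability at
most $2^{-r}+2^{-5K(k+2)}$. The \emph{check} of $c$ is the following sum modulo $2$:
$$\Phi_c(\xi)=\sum_{u\in I_c}\sum_{j<2^k}\theta_c(u,j)[\xi_u]_j
+\sum_{1\leq j<2^{k-1}}\left(W_{c^-+j}W_{c^-+2j}+W_{c^+-j}W_{c^+-2j}\right).$$
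This formula makes sense for any list of $2^k$ integers. For an interval $G$, write
$\theta_c|_G\in\FF_2^{b|G|}$ for the coefficients in $\Phi_c$ of the bits of
$(U_u)_{u\in G}$. They are zero outside $I_c$.

\subsection*{Live markers}

\begin{definition}
Markers of levels $k,k'$ at different slots clash if their spans intersect and
either they have the same level and colour, or an endpoint of one is within
$2^{\min(k,k')/2}$ of an endpoint of the other.
\end{definition}

Give weight $p_k/K$ to each triple of slot, level $k$ and colour. The triples which
clash with a given one have total weight at most
\begin{equation}\label{eq:clash}
\frac{2\mu}K+\sum_{j\geq k_0}12\cdot2^{j/2}p_j\leq\frac14 .
\end{equation}

\begin{lemma}\label{lem:count}
Let $i\geq1$. In a family of markers without clashes, at most $4Ki$ have a given slot
$u$ in their span at depth at most $2^i$.
\end{lemma}
\begin{proof}
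There are at most $K$ of each level. Any two have endpoints within $2^{i+1}$ of each
other, so at most one has level $2i+2$ or more.
\end{proof}

Put $w_i=\lceil5Ki/b\rceil$, and let $G$ be an interval of length $w=w_i$. Consider all
conceivable markers $c$ with $c^-\in G$ and level less than $2\log_2(2w)$, whether or not
they occur. Let $\cV_G$ be the set of sums of at most $2K\log_2(2w)$ of their vectors
$\theta_c|_G$. There are at most $(2w)^C$ such vectors, so
$\log_2|\cV_G|\leq C\log^2(2w)$. Fix $i_0\geq1$ such that $|\cV_G|\leq2^i$ for $i\geq i_0$.

For a marker $c$, let $\cF_c$ consist of the markers situated in $I_c$ which clash with no
earlier marker situated in $I_c$. This family has no clashes.

\begin{definition}\label{def:live}
A marker $c$ of level $k$ is live if it clashes with no earlier marker and passes the
following test. Let $i_0\leq i\leq k+2$, and let $G\subset I_c$ be an interval of length
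$w_i$ such that $c$ has depth at most $2^i$ at $\min G$. Let $S'$ be any set of markers
$c'\in\cF_c$ which have $G\subset I_{c'}$ and depth at most $2^i$ at $\min G$. For all such
$i,G,S'$ we require
$$\theta_c|_G+\sum_{c'\in S'}\theta_{c'}|_G\notin\cV_G .$$
\end{definition}

Whether $c$ is live is determined by the markers situated in its span. Live markers
never clash, so they have distinct left endpoints. Every live marker situated in $I_c$
belongs to $\cF_c$.

\begin{lemma}\label{lem:test}
Given the earlier markers and its own level and colour, a marker fails the test with
probability at most $1/8$.
\end{lemma}
\begin{proof}
For each $i$ there are at most $2^{i+2}$ choices of $G$. For each of these there are at
most $2^{4Ki}$ choices of $S'$, by Lemma \ref{lem:count}, and at most $2^i$ elements of
$\cV_G$. By (\ref{eq:bias}), each forbidden value of $\theta_c|_G$ has probability at most
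$2\cdot2^{-5Ki}$. Finally, $\sum_{i\geq1}2^{3+2i-Ki}<1/8$.
\end{proof}

Let $P_t=\Phi_c(\xi)$ if slot $t$ carries a live marker $c$, and otherwise let $P_t$ be the
spare bit. Define
$$X_v=\begin{cases}A(2\xi_t+2+P_t)&\mbox{if site $v$ is slot $t$,}\\
0&\mbox{if }v\notin\cA.\end{cases}$$
The amplitude $A$ will be chosen in Section \ref{sec:dec}, with $25\leq A^2\leq Ck_0$.
Nothing depends on where the numbering of the slots begins, so $X$ is stationary. Also
$X_v$ depends only on the variables at sites up to $v$. The slots have density at most
$1/R$. Hence $\ep X_0^4<\infty$ and
$$\ep X_0^2\leq Ck_04^b/R\leq C_05^b/R .$$

\section{Control of the mixing rate}\label{sec:mix}

\begin{proposition}\label{prop:mix}
The sequence just constructed has
$$\kappa(X)\geq\frac{b\log2}{100K(R+1)} .$$
\end{proposition}
\begin{proof}
Let $m$ be large. Let $f$ be a function of $(X_v)_{v\leq-m}$ with $|f|\leq1$ and $\ep f=0$.
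Let $h$ be a function of finitely many of $(X_v)_{v>m}$, with $|h|\leq1$. It suffices to
bound $\ep fh$. Number the slots so that those at sites in $[1,m]$ are $1,\ldots,g$. Then
$g\geq m/(R+1)-1$.

Call a marker \emph{early} if $c^-\leq0$ and $c^+>g$. Form $\tilde h$ from $h$ by using the
spare bit in place of $P_{c^+}$ at every early marker, live or not. Since liveness is
decided within the span, $\tilde h$ depends only on $\cA$ and the slot variables at sites
to the right of $-(J+1)(R+1)$. By Lemma \ref{lem:net} it is independent of $f$ for large
$m$. Thus $\ep f\tilde h=0$.

Let $\cM$ be the $\sigma$-field generated by $\cA$ and all the markers, and condition on it.
Let $\cC$ be the finite set of live markers with $c^-\leq g<c^+$ whose sites are among the
arguments of $h$. Expand $h$ in their parity bits:
$$h=\sum_{S\subset\cC}h_S\chi_S,\qquad\chi_S=(-1)^{\sum_{c\in S}\Phi_c(\xi)} .$$
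Here $|h_S|\leq1$, and $h_S$ depends only on the data and spare bits at slots beyond $g$.
It does not involve the spare bits of the members of $\cC$. The sets $S$ with no early
marker contribute exactly $\ep[f\tilde h|\cM]$ to $\ep[fh|\cM]$. It remains to bound
$\ep[fh_S\chi_S|\cM]$ when $S$ contains an early marker.

For such an $S$, let $D$ be the largest depth at $g$ of a member of $S$. Let $i$ be the least
integer with $2^i\geq D+g$, so that $i\geq i_0$ for large $m$. Write $w=w_i$.

\emph{Case 1: $4w\leq g$.} We show that the term is zero. At most one member of $S$ has
level at least $2\log_2(2w)$ and left endpoint in $[1,2w]$, since two would clash. Let $G$
be one of $[1,w]$ and $[w+1,2w]$ which contains no such endpoint. There are at most $K$
members of $S$ of each level. So the sum of $\theta_c|_G$ over the members with $c^-\in G$
lies in $\cV_G$. The members with $c^->\max G$ have $\theta_c|_G=0$.

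Let $S_1$ be the set of members with $c^-<\min G$. It is non-empty, because $S$ contains an
early marker. Let $c$ be the member of $S_1$ with the largest $c^+$, and let $k$ be its
level. The other members of $S_1$ are live and situated in $I_c$, so they belong to $\cF_c$.
Every $c'\in S_1$ has $G\subset I_{c'}$ and depth at most $D+g\leq2^i$ at $\min G$. Moreover,
$$2^k\geq c^+-g+g/2,\qquad D\leq\max(c^+-g,\,g).$$
Hence $D+g\leq2^{k+2}$, so $i\leq k+2$.

The test in Definition \ref{def:live} now gives $\sum_{c'\in S}\theta_{c'}|_G\neq0$. Thus
$\chi_S$ changes sign with some bit of some $U_u$, where $1\leq u\leq g$. Neither $f$ nor
$h_S$ depends on this bit, so the term is zero.

\emph{Case 2: $4w>g$.} Now $i>b(g-4)/(20K)$. For large $m$ this gives $g\leq2^{i/2}$, while
$D>2^{i-1}-g$. Lemma \ref{lem:count} shows that $|S|\leq4Ki$, and that at most $2^{4Ki}$
sets $S$ have this value of $i$.

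Let $B$ be the matrix over $\FF_2$ of the coefficients of $W_uW_v$ in $\sum_{c\in S}\Phi_c$,
for $u\leq0$ and $v>g$. Its non-zero entries lie on the lines $v=2u-c^-$ and $u=2v-c^+$,
for $c\in S$. These lines are distinct, and there are at most $8Ki$ of them.

Take a member $c$ of depth $D$. If $D=g-c^-$, it contributes the pairs $(c^-+j,c^-+2j)$ with
$D/2<j\leq D-g$. If $D=c^+-g$, it contributes the pairs $(c^+-2j,c^+-j)$ with
$(D+g)/2\leq j<D$. In either case we have at least $D/2-g$ entries on one line, in distinct
rows. Each of the other lines cancels at most one of them. Every column of $B$ has at most
$8Ki$ non-zero entries, and a basis chosen from the columns must meet every non-zero row.
Therefore, for large $m$,
$$\mathrm{rank}\,B\geq\frac{D/2-g-8Ki}{8Ki}\geq2\cdot2^{3i/4}.$$

Condition also on the data in $[1,g]$. Then $fh_S\chi_S$ is $(-1)^{\sum B_{uv}W_uW_v}$ times a
product of two functions bounded by $1$. One depends on the slots up to $0$, and the other
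on the slots beyond $g$. By orthogonality of characters (Lindsey's lemma; see \cite{cg}),
its expectation is at most $2^{-(\mathrm{rank}\,B)/2}$ in modulus.

Adding the terms, for every realisation of $\cM$ the total is at most
$$\sum_{i>b(g-4)/(20K)}2^{4Ki}\,2^{-2^{3i/4}}\leq\exp\left(-2^{bg/(50K)}\right).$$
With $m/(R+1)-1$ in place of $g$, this bounds $\alpha(2m+1)$. The result follows.
\end{proof}

\section{Control of the error probability}\label{sec:dec}

Put $x^*_v=\lfloor X_v/(2A)\rfloor$. This equals $1+\xi_t$ at slot $t$, and $0$ off $\cA$. The
next result completes the proof of Proposition \ref{prop:ex}.

\begin{proposition}\label{prop:dec}
There is an $A$ with $25\leq A^2\leq Ck_0$ for which $x^*_0$ is almost surely a function of
$Y=X+Z$.
\end{proposition}

We estimate $x^*$ on the set of sites $V=[-N,N]$, with $N$ large, and use the
union--Bhattacharyya bound of coding theory \cite{gallager}.

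\subsection*{The estimator}

Let $\pi$ be the law of $x^*$ on $V$, and call $x$ a \emph{word} if $\pi(x)>0$. A word
determines its slots, which we number $1,\ldots,n$, and the markers at the slots
$t\leq n-J+1$. Call such a slot \emph{checked} if it carries a live marker $c$ with
$c^-\geq1$. The word determines which slots are checked, and the values of their checks.
Define
$$q_v^x(y)=\begin{cases}
\phi(y)&\mbox{if }x_v=0,\\
\phi(y-A(2x_v+\Phi_c))&\mbox{at a checked slot,}\\
\frac12\phi(y-2Ax_v)+\frac12\phi(y-A(2x_v+1))&\mbox{at any other slot.}
\end{cases}$$
Our estimate $\hat x$ is a word which maximises $\pi(x)\prod_{v\in V}q_v^x(Y_v)$.

Condition on $\cA$, the markers and the data, and let $x$ be the true word. The $Y_v$ are
then independent, and the density of $Y_v$ is at most $2q_v^x$. It equals $q_v^x$, except
perhaps at the last $J-1$ slots and at markers with $c^-\leq0$. By Markov's inequality, the
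conditional probability that $\hat x=x'$ is at most
\begin{equation}\label{eq:bhat}
\sqrt{\frac{\pi(x')}{\pi(x)}}\prod_{v\in V}\rho_v,\qquad
\rho_v=\ep\sqrt{\frac{q_v^{x'}(Y_v)}{q_v^x(Y_v)}},
\end{equation}
where the expectation is also conditional.

\subsection*{Error patterns}

The two words may have different slots. There is at most one slot of $x'$ strictly between
two consecutive slots of $x$, and at most one beyond each outermost slot of $x$. The
\emph{pattern} $\omega$ of $(x,x')$ records:
\begin{itemize}
\item the number $n$ of slots of $x$;
\item for each $t\leq n$, the value $e_t$ of $x'-x$ at slot $t$, and whether this slot is
\emph{shared}, that is, also a slot of $x'$;
\item for each $t\leq n+1$, the value $e'_t$ of $x'$ at its extra slot between slots $t-1$ and
$t$ of $x$, with $e'_t=0$ if there is none. Here $t=1$ and $t=n+1$ refer to the two ends of $V$.
\end{itemize}
Put $E=\{t:e_t\neq0\}$ and $r=|E|$. Each symbol contains the preceding gap $\gamma_t$, and
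so
\begin{equation}\label{eq:sync}
\mbox{if $e_t=0$, then $e'_t=0$, and slot $t-1$ is shared when $t>1$.}
\end{equation}
In particular, if $x'_0\neq x_0$ then $E$ contains a slot with at least $N'=N/(R+1)-2$ slots
on each side. We consider only the patterns of such pairs.

Either word, together with $\omega$, determines the list of non-zero values of the other. This
list includes the gaps, so it determines the other word up to $R+1$ choices for the first
slot. For any realisation with $n$ slots in $V$, the pattern also prescribes a formal list
$\xi'$. Its entries, in order, are $\xi_t+e_t$ for the shared slots and $e'_t-1$ for the extra
ones.

Call $(t,k)$ a \emph{candidate} if $2^k<t\leq n-J+1$, the interval $[t,t+J-1]$ avoids $E$, and
$E$ has a last element $u$ before $t$ which satisfies
$$u\geq t-2^k,\qquad|e_u|<2^{2^k}.$$
Let $\Lambda(\omega)$ be the sum of $p_k$ over all candidates. By (\ref{eq:sync}), the slots
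$u,\ldots,t$ are shared and give consecutive entries of $\xi'$.

Call $t$ a \emph{witness} if it carries a live marker $c$ whose level $k$ makes $(t,k)$ a
candidate, and one of the following holds. Either fewer than $2^k$ entries of $\xi'$ precede
the entry from slot $t$, or $\Phi_c$ evaluated on the last $2^k$ of them differs from
$\Phi_c(\xi)$. Let $\nu=\nu(x,\omega)$ be the number of witnesses.

\begin{lemma}\label{lem:rho}
If $A\geq5$, then
$$\prod_v\rho_v\leq2^{2Jr}(3/4)^\nu\prod_{v:\,x_v\neq x'_v}4e^{-A^2(x_v-x'_v)^2/8}.$$
\end{lemma}
\begin{proof}
We always have $\rho_v\leq2\int\sqrt{q_v^xq_v^{x'}}\leq2$. For two unit normal densities with
means $a$ apart, this integral is $e^{-a^2/8}$. If $x_v\neq x'_v$, the components of $q_v^x$
and $q_v^{x'}$ have means at least $A|x_v-x'_v|$ apart, which gives the stated factor. If
$x_v=x'_v=0$, then $\rho_v=1$.

There remain the slots $t\notin E$. We use the bound $2$ when $[t,t+J-1]$ meets $E$ or extends
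beyond $n$. This happens at most $(J-1)(r+1)$ times. At every other slot, the two words have
the same marker or both have none.

We also use the bound $2$ when the marker has $c^-\leq0$ in $x$ but the slot is checked in $x'$.
In the numbering of $x'$, its left endpoint is then in $[1,r]$. Live markers have distinct left
endpoints, so this happens at most $r$ times.

At all the remaining slots, either $q_v^x=q_v^{x'}$ or $q_v^x$ is the true density, and so
$\rho_v\leq1$. At a witness, $q_v^x$ is a single normal density, and $q_v^{x'}$ is either the
mixture or the density with the opposite bit. There
$\rho_v\leq(1+e^{-A^2/8})/\sqrt2\leq3/4$.
\end{proof}

\begin{lemma}\label{lem:wit}
Fix $\omega$. Given any $\cA$ with $n$ slots in $V$, we have
$\ep(9/16)^\nu\leq e^{-\Lambda(\omega)/32}$.
\end{lemma}
\begin{proof}
Condition on the data, and reveal the markers from left to right. Let $\lambda_t$ be the total
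weight of the triples of slot $t$, level $k$ and colour for which $(t,k)$ is a candidate and there
is no clash with an earlier marker.

Suppose that such a triple occurs. The entries of $\xi$ and $\xi'$ before slot $t$ are already
known, and the seed is still uniform. The test is passed with probability at least $7/8$, by
Lemma \ref{lem:test}. If $\xi'$ has enough entries, the two lists differ in one of the first $2^k$
digits at $u$. The quadratic part of $\Phi_c$ does not involve the seed. So by (\ref{eq:bias}) the
two values of $\Phi_c$ differ with probability at least $3/8$.

Thus $t$ is a witness with conditional probability at least $\lambda_t/4$. It follows that
$\ep[2^{-\nu}\exp(\sum_t\lambda_t/8)]\leq1$. By Cauchy--Schwarz,
$$\ep(9/16)^\nu\leq\ep2^{-\nu/2}\leq\Big(\ep\exp\Big(-\sum_t\lambda_t/8\Big)\Big)^{1/2}.$$
Let $\eta_j$ be the weight of the candidate triples which clash with the marker at slot $j$, with
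$\eta_j=0$ if there is no marker. Then $\sum_t\lambda_t\geq\Lambda-\sum_j\eta_j$. The $\eta_j$ are
independent. By (\ref{eq:clash}) and the symmetry of clashing, $\eta_j\leq1/4$ and
$\sum_j\ep\eta_j\leq\Lambda/4$. Hence
$$\ep\exp\Big(\sum_j\eta_j/8\Big)\leq\prod_j(1+\ep\eta_j/4)\leq e^{\Lambda/16},$$
and the result follows.
\end{proof}

The set $E$ cuts $[0,n+1]$ into $r+1$ pieces. Let $d_0$ be the length of a longest piece, and let
$d_1,\ldots,d_r$ be the other lengths in order. The longest piece lies on one side of the central
element of $E$ found above, so
\begin{equation}\label{eq:far}
d_1+\cdots+d_r\geq N'.
\end{equation}

\begin{lemma}\label{lem:lam}
With $\psi(d)=\min(1,(\ell_0/d)^4)$,
$$e^{-\Lambda(\omega)/64}\leq\exp\Big(C\sum_{t\in E}|e_t|\Big)\prod_{j=1}^r\psi(d_j).$$
\end{lemma}
\begin{proof}
The number of intervals of $\ell$ slots in $[1,n]$ which meet $E$ is
$$(n+1-\ell)_+-\sum_{j=0}^r(d_j-\ell)_+=\sum_{j=0}^r\min(d_j,\ell)-\min(n+1,\ell).$$
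Put $F(d)=\sum_{k\geq k_0}\min(d2^{-k},1)$. Consider the pairs $(t,k)$ for which $[t-2^k,t-1]$
lies in $[1,n]$ and meets $E$. The sum of $p_k$ over these pairs is
$$\mu\Big(\sum_{j=0}^rF(d_j)-F(n+1)\Big).$$
The function $F$ is increasing, with $F(2d)\leq F(d)+1$. Also $n+1\leq(r+1)d_0\leq2^rd_0$. Hence
$F(n+1)\leq F(d_0)+r$.

Now remove the pairs which are not candidates. The conditions on $[t,t+J-1]$ exclude at most
$J(r+1)$ values of $t$, each of total weight at most $1$. For each $u\in E$, the condition on $e_u$
affects at most $|e_u|$ levels, and removes weight at most $\mu$ from each. Therefore
$$\Lambda\geq\mu\sum_{j=1}^rF(d_j)-C\sum_{t\in E}|e_t| .$$
Finally, $\mu/64=4$ and $F(d)\geq\max(0,\log_2(d/\ell_0))$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dec}]
Each word occurs in a given position in at most $R+1$ pairs with pattern $\omega$. By
Cauchy--Schwarz and Lemma \ref{lem:wit},
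$$\sum_{(x,x')\ \mathrm{with\ pattern}\ \omega}\sqrt{\pi(x)\pi(x')}\,(3/4)^{\nu(x,\omega)}
\leq(R+1)e^{-\Lambda(\omega)/64}.$$
Combine this with (\ref{eq:bhat}) and Lemmas \ref{lem:rho} and \ref{lem:lam}. The pattern $\omega$
contributes to $\pr(\hat x_0\neq x_0^*)$ at most
$$(R+1)\prod_{j=1}^r\psi(d_j)\prod_{t:\,e_t\neq0}a(e_t)\prod_{t:\,e'_t\neq0}a(e'_t),
\qquad a(j)=e^{C|j|-A^2j^2/8}.$$
Choose $A$, with $25\leq A^2\leq Ck_0$, so that $\sum_{j\neq0}a(j)\leq1/(16\ell_0)$.

Fix $n$ and $E$, and sum over the rest of the pattern. Each $t\in E$ may be shared or not, and by
(\ref{eq:sync}) we have $e'_t=0$ unless $t\in E$ or $t=n+1$. So the last two products sum to at
most $2(4\ell_0)^{-r}$.

Given $n$, the set $E$ is determined by $d_1,\ldots,d_r$ and the place of the longest piece. We have
$\sum_d\psi(d)\leq2\ell_0$ and $\sum_dd^2\psi(d)\leq2\ell_0^3$. By (\ref{eq:far}),
$1\leq r\sum_{j=1}^rd_j^2/N'^2$. There are at most $2N+1$ values of $n$. Hence
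$$\pr(\hat x_0\neq x_0^*)\leq\frac{2(R+1)(2N+1)\ell_0^2}{N'^2}\sum_{r\geq1}(r+1)r^22^{-r}
=O(1/N).$$
So $x_0^*$ is a limit in probability of functions of $Y$, as required.
\end{proof}

\end{document}
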